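\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the optimal latent dimension of Lipschitz\\ Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generator of a GAN is a Lipschitz function of a random latent vector, and this restricts the laws it can produce. One may hope to relax the restriction by feeding it more noise. We determine how much can be gained in this way. With a Gaussian prior, every $1$-Lipschitz generator with values in $\R^d$, whatever its latent dimension, is reproduced within Wasserstein distance $\eps$ by a $3$-Lipschitz generator with $O(d\log(\sqrt d/\eps))$ latent coordinates. If a Lipschitz constant $K\geq3$ is allowed, the optimal number of coordinates is of order $1+d\log(\sqrt d/\eps)/\log K$, for all $d\geq2$ and small $\eps/\sqrt d$. The upper bound adapts to the intrinsic complexity of the generated law. It fails for the Laplace prior. We also show that a prior with i.i.d.\ coordinates can approximate heavy tails with bounded Lipschitz constant exactly when it violates the Poincar\'e inequality.
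\end{abstract}

\section{Introduction}

By universal approximation, a large neural network can turn Gaussian noise into nearly any distribution. This says nothing about its Lipschitz constant, which one tries to keep moderate when training a GAN. Once that constant is bounded, real limitations appear. Oriol and Miot \cite{OM} showed that the output cannot be heavy tailed (see also \cite{Huster,TD}), and Salmona et al.\ \cite{Salmona} that it cannot have well separated modes.

These obstructions hold in every latent dimension. They leave open what is gained from the two available design choices, the law of the prior and its dimension. About the first, \cite{OM} asks how thin the tail of a prior can be if it is to simulate heavy tails. About the second, space-filling constructions show that a single latent coordinate suffices for approximation \cite{BT,YLW}, but their Lipschitz constant blows up as the error tends to zero. To our knowledge, no general quantitative bound was known on the latent dimension needed at a bounded cost in Lipschitz constant.

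We treat both questions. Section~2 answers the first, as a short consequence of a theorem of Gozlan, Roberto and Samson \cite{GRS}. Section~3 contains our main result, an analogue of the Johnson--Lindenstrauss lemma \cite{JL} for the latent space. Up to a factor $3$ in the Lipschitz constant, a Gaussian generator never needs more latent coordinates than a constant times the number of bits that describe its output to the desired accuracy. Section~4 proves a matching lower bound.\\

\noindent\underline{Notations}. Throughout the paper:
\begin{itemize}
\item[-] $|\cdot|$ is the Euclidean norm, and $A_r=\{x:\dist(x,A)\leq r\}$,
\item[-] $\gamma_n$ is the standard Gaussian measure on $\R^n$, and $G_\#\nu$ is the image of $\nu$ under $G$,
\item[-] $W_p$ is the Wasserstein distance of order $p$, and $W_2(\mu,\mathcal C)=\inf_{\nu\in\mathcal C}W_2(\mu,\nu)$,
\item[-] $\G_m(L)$ is the set of laws $G_\#\gamma_m$ with $G:\R^m\to\R^d$ an $L$-Lipschitz map, and $\G_\infty(L)$ is the $W_2$-closure of $\bigcup_m\G_m(L)$,
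\item[-] $q_M(\mu)$ is the quantization error, the infimum of $(\int\dist(x,P)^2d\mu)^{1/2}$ over sets $P$ of at most $M$ points,
\item[-] $c,C$ are positive universal constants, which may change from line to line.
\end{itemize}
We use Kirszbraun's theorem: an $L$-Lipschitz map from a subset of a Hilbert space to $\R^d$ has an $L$-Lipschitz extension to the whole space.

\section{Limitations through the Poincar\'e inequality}

Here we decide which priors can simulate heavy tails. For one fixed generator, the bound $|G(z)|\leq|G(0)|+L|z|$ shows that the output is no heavier than the latent vector. We therefore fix the Lipschitz constant and let the number of i.i.d.\ latent coordinates grow.

\begin{definition}
A law $\nu$ on $\R$ satisfies a Poincar\'e inequality if, for some $\lambda>0$, every Lipschitz $f$ obeys $\lambda\operatorname{Var}_\nu(f)\leq\int|\nabla f|^2d\nu$, where $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/|y-x|$. A law on $\R^d$ is $L$-reachable from $\nu$ if it is a weak limit of laws $G_\#\nu^{\otimes m}$, with $m$ arbitrary and $G$ an $L$-Lipschitz map.
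\end{definition}

\begin{thm}[\cite{GM} and {\cite[Theorems 1.6 and 1.7]{GRS}}]\label{thm:grs}
If $\nu$ satisfies a Poincar\'e inequality, there are $a,b>0$ such that $\nu^{\otimes n}(A_r)\geq1-be^{-ar}$ for all $n$, all $r\geq0$ and all Borel sets $A$ with $\nu^{\otimes n}(A)\geq\frac12$. Conversely, if there are $r,\theta>0$ such that $\nu^{\otimes n}(A_r)\geq\frac12+\theta$ for all such $n$ and $A$, then $\nu$ satisfies a Poincar\'e inequality.
\end{thm}

\begin{thm}\label{thm:prior}
For a law $\nu$ on $\R$, the following are equivalent:
\begin{itemize}
\item[(i)] $\nu$ satisfies no Poincar\'e inequality;
\item[(ii)] every law on every $\R^d$ is $L$-reachable from $\nu$, for every $L>0$;
\item[(iii)] some law on $\R$ with no exponential moment is $L$-reachable from $\nu$, for some $L$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (ii) implies (iii). If (i) fails, Theorem~\ref{thm:grs} shows that every real $L$-Lipschitz $G$ deviates from its median by more than $t$ with probability at most $2be^{-at/L}$. Medians stay bounded along a weakly convergent sequence, so the limit has an exponential moment and (iii) fails.

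Assume (i). Uniform laws on lists $x_1,\dots,x_{2^\ell}$, with repetitions allowed, are weakly dense, so it suffices to reach one of them. Fix $r>\max|x_i-x_j|/L$ and $\theta\in(0,\frac12)$. Theorem~\ref{thm:grs} gives two sets in some $\R^n$, at distance at least $r$ from each other, both of measure at least $\frac12-\theta$. Their $\ell$-fold products are $2^\ell$ subsets of $\R^{n\ell}$ at mutual distances at least $r$. Send the $i$-th one to $x_i$ and extend by Kirszbraun's theorem. The total variation error is at most $1-(1-2\theta)^\ell$, which tends to $0$ with $\theta$.
\end{proof}

Thus a prior with density proportional to $e^{-|x|^p}$ reaches only exponentially integrable laws when $p\geq1$, and reaches every law when $p<1$. In the second case, extra latent coordinates remove the Lipschitz constraint altogether. The Gaussian prior behaves very differently.

\section{Limitations through latent compression}

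This section proves our main result: with a Gaussian prior, a large latent dimension gives almost no extra expressivity.

\begin{thm}[Latent compression]\label{thm:main}
Let $d\geq1$, let $\mu\in\G_\infty(1)$ and let $M\geq2$ be an integer.
\begin{itemize}
\item[(a)] If $K\geq3$ and $m\geq C(1+\log M/\log K)$, then
$$W_2(\mu,\G_m(K))\leq C\,\bigl(q_M(\mu)+1/M\bigr).$$
\item[(b)] If $0<\delta\leq1$ and $m\geq C\delta^{-2}\log^6(M/\delta)$, then
$$W_2(\mu,\G_m(1+\delta))\leq C\delta^{-1/2}\bigl(q_M(\mu)+1/M\bigr).$$
\end{itemize}
\end{thm}

Neither $d$ nor the original latent dimension appears. For instance, if $\mu$ lives on a compact $d_0$-dimensional submanifold, then $q_M(\mu)=O(M^{-1/d_0})$, and $O(d_0\log(1/\eps))$ coordinates give accuracy $\eps$ as $\eps\to0$.

The class $\G_\infty(1)$ contains the $1$-Lipschitz images of Wiener measure, as studied in \cite{MS}: condition on finitely many Gaussian coordinates and use martingale convergence. So the theorem also covers diffusion samplers that are Lipschitz in their driving noise. For an arbitrary target it gives the following.

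\begin{cor}\label{cor}
Let $K\geq3$, $0<\eps\leq\sqrt d/2$ and $m\geq C(1+d\log(\sqrt d/\eps)/\log K)$. For every $L>0$ and every law $\mu$ on $\R^d$ with finite second moment,
$$W_2(\mu,\G_m(KL))\leq W_2(\mu,\G_\infty(L))+L\eps .$$
\end{cor}

\begin{proof}
By scaling and the triangle inequality, we may take $L=1$ and $\mu=F_\#\gamma_N$, with $F$ centered and $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\E F_i^2\leq1$ and $\operatorname{Var}(F_i^2)\leq4$. Hence $\E|F|^4\leq5d^2$, and since $(x-R)_+\leq x^2/R$,
\begin{equation}\label{eq:trunc}
\norm{(|F|-R)_+}_{2}\leq 3d/R\qquad(R>0).
\end{equation}
For $0<t<1$, the ball of radius $\sqrt d/t$ has a $t\sqrt d$-net with at most $M=\lceil(3/t^2)^d\rceil$ points. So $q_M(\mu)+1/M\leq5t\sqrt d$. Apply Theorem~\ref{thm:main}(a) with $t=c\eps/\sqrt d$.
\end{proof}

The closest earlier results concern dimension reduction for noise stability and non-interactive simulation \cite{DMN,GKR} (see \cite{Wang} for recent progress). They preserve correlations rather than Lipschitz constants. Our proof borrows three ideas. The case $k=1$ of the random map \eqref{eq:phi} below is the map of Ghazi, Kamath and Raghavendra \cite{GKR}. The two-sided use of hypercontractivity in Lemma~\ref{lem:sampling} follows the sampling theorem of Klartag and Regev \cite{KR}. Lemma~\ref{lem:heat} uses the heat flow map of Kim and Milman \cite{KM}, with a variant of an estimate of Neeman \cite{Neeman}.

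The plan is to feed the original generator with a random function $\Phi$ of $m$ Gaussian variables. We show that $\Phi$ samples even exponentially small sets with small relative error, and that the composition has a small gradient at most points. We then make the composition globally Lipschitz and remove the remaining sampling error.\\

Fix integers $N,k\geq1$ and $m\geq2$. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $(\R^m)^{\otimes k}$, and set
\begin{equation}\label{eq:phi}
\Phi(w)=\bigl(\langle\xi_l,(w/|w|)^{\otimes k}\rangle\bigr)_{l\leq N}\in\R^N,\qquad w\in\R^m\setminus\{0\}.
\end{equation}
Each $\Phi(w)$ has law $\gamma_N$. For unit vectors $x,y$, corresponding coordinates of $\Phi(x)$ and $\Phi(y)$ have correlation $\langle x,y\rangle^k$.

\begin{lem}\label{lem:sampling}
Let $0<\delta\leq1$ and $D\geq1$. Assume that either
\begin{itemize}
\item[(i)] $k\geq8$ is even, $D\geq\log k$ and $m\geq C\delta^{-1/2}D/\log k$; or
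\item[(ii)] $k=1$ and $m\geq C\delta^{-2}D^6$.
\end{itemize}
Let $A\subset\R^N$ be a Borel set with $\gamma_N(A)\geq e^{-D}$, and let $Y=\gamma_m(\Phi^{-1}A)/\gamma_N(A)$. Then
$$\E\bigl[(1+Y)\,1_{\{|Y-1|>\delta/D\}}\bigr]\leq6e^{-D}.$$
\end{lem}

\begin{proof}
It is enough to prove that
\begin{equation}\label{eq:cond}
|\E[Y\mid E]-1|\leq\delta/D\quad\text{for every event $E\in\sigma(\xi)$ with }\PP(E)\geq e^{-D}.
\end{equation}
Indeed, the events $\{Y>1+\delta/D\}$ and $\{Y<1-\delta/D\}$ then have probability less than $e^{-D}$. Each is contained in an event of probability exactly $e^{-D}$, on which the conditional mean of $1+Y$ is at most $3$.

Put $h=1_A/\gamma_N(A)$ and $g=1_E/\PP(E)$, and let $h_n,g_n$ be their Hermite components of degree $n$. Nelson's hypercontractive inequality \cite{Nelson} states that $\sum_n\theta^n\norm{h_n}_2^2\leq\norm{h}_{1+\theta}^2$ for $0<\theta\leq1$. The right side is at most $e^{2D\theta}$. Taking $\theta=n/(2D)$ gives
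$$\norm{h_n}_2^2\leq(2eD/n)^n\qquad(1\leq n\leq2D).$$
Also $\norm h_2^2\leq e^D$. The same bounds hold for $g$.

We have $Y=\sum_nY_n$ in $L^2$, where $Y_n=\int h_n\circ\Phi\,d\gamma_m$. The coordinates of $\Phi(w)$ are orthonormal linear functionals of $\xi$, so $Y_n$ lies in the $n$-th Wiener chaos of $\xi$. Moreover $\E Y_n^2=a_n\norm{h_n}_2^2$, where $a_n=\E\langle x,y\rangle^{kn}$ for independent uniform unit vectors $x,y$. Odd moments of $\langle x,y\rangle$ vanish, and even moments are
\begin{equation}\label{eq:mom}
\E\langle x,y\rangle^{2p}=\prod_{j=0}^{p-1}\frac{2j+1}{2j+m},
\end{equation}
which decreases in $p$. Since $\E[Y\mid E]-1=\sum_{n\geq1}\E[g_nY_n]$, the Cauchy--Schwarz inequality gives, for any integer $1\leq\ell\leq2D$ with $k\ell$ even,
\begin{equation}\label{eq:sum}
|\E[Y\mid E]-1|\leq\sum_{n=1}^{\ell}(2eD/n)^n\sqrt{a_n}+e^D\sqrt{a_\ell}.
\end{equation}

\textbf{Case (i).} Let $b=\lfloor(m-1)/2\rfloor\geq m/3$. The $j$-th factor in \eqref{eq:mom} is at most $(j+1)/(j+1+b)$, so the product is at most $1/\binom{p+b}{b}$. By Vandermonde's identity,
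$$\binom{p+b}{b}\geq\binom pi\binom bi\geq(pb/i^2)^i\qquad(1\leq i\leq\min(p,b)).$$
With $p=kn/2$ and $i=4n$ we obtain
$$\sqrt{a_n}\leq\Bigl(\frac{100\,n}{km}\Bigr)^{2n}\qquad(1\leq n\leq m/12).$$
Choose $\ell=\lceil D/\log k\rceil\leq2D/\log k$, and put $u=2\cdot10^4\,\ell/(km^2)$. For $C$ large, $\ell\leq m/12$ and $u\ell\leq\frac12$. We have $D\leq\ell\log k$ and $e\log k\leq k$. So the $n$-th term of the sum in \eqref{eq:sum} is at most $(un)^n$, and $e^D\sqrt{a_\ell}\leq(u\ell)^\ell$. The total is at most $2u\sum_n n2^{1-n}=8u$. Finally $8uD\leq16\cdot10^4(\ell/m)^2\leq\delta$ for $C$ large.

\textbf{Case (ii).} Now $a_n=0$ for odd $n$, and $a_n\leq(n/m)^{n/2}$ for even $n$. Choose $\ell=2\lfloor D\rfloor\geq D$ and put $u=2eDm^{-1/4}$. The $n$-th term of the sum is at most $u^n$, and $e^D\sqrt{a_\ell}\leq u^\ell$. For $C$ large, the total is at most $4u^2\leq\delta/D$.
\end{proof}

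\begin{lem}\label{lem:grad}
If $f:\R^N\to\R$ is smooth and $1$-Lipschitz and $s\geq1$, then
$$\E\int\bigl(|\nabla(f\circ\Phi)|-s\sqrt k\bigr)_+d\gamma_m\leq4\sqrt k\Bigl(\frac{2s}{1+s^2}\Bigr)^{m-2}.$$
\end{lem}

\begin{proof}
On the unit sphere, the differential of $x\mapsto x^{\otimes k}$ is $\sqrt k$ times an isometry, and its range is orthogonal to $x^{\otimes k}$. Hence, given $\Phi(w)$, the vector $\nabla(f\circ\Phi)(w)$ is a centered isotropic Gaussian vector in $w^\perp$, with variance $k|\nabla f(\Phi(w))|^2/|w|^2$ in each direction. The left side is therefore at most $\sqrt k\,\E(|Z'|/|Z|-s)_+$, with $Z,Z'$ independent of law $\gamma_m$. For $u\geq s$ and $\lambda=(u^2-1)/(4u^2)$,
$$\PP(|Z'|\geq u|Z|)\leq\E e^{\lambda(|Z'|^2-u^2|Z|^2)}=\Bigl(\frac{2u}{1+u^2}\Bigr)^m\leq\frac4{u^2}\Bigl(\frac{2s}{1+s^2}\Bigr)^{m-2}.$$
Integrate over $u\geq s$.
\end{proof}

The next two lemmas turn such a bound into a global Lipschitz bound with almost no loss in the constant.

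\begin{lem}\label{lem:lusin}
Let $B\subset\R^m$ be a ball, $g\in W^{1,1}(B)$ and $L>0$. Then
$$\inf_{u\ L\text{-Lipschitz}}\int_B|g-u|\,d\gamma_m\leq\operatorname{diam}(B)\int_B(|\nabla g|-L)_+\,d\gamma_m.$$
\end{lem}

\begin{proof}
Both sides are continuous in $W^{1,1}(B)$, so we may assume $g$ smooth up to the boundary. By the Hahn--Banach theorem, the left side equals
$$\sup_{|h|\leq1}\Bigl(\int_B gh\,d\gamma_m-\sup_{u}\int_B uh\,d\gamma_m\Bigr).$$
The inner supremum is infinite unless $\alpha=h_+1_B\gamma_m$ and $\beta=h_-1_B\gamma_m$ have the same mass. In that case it equals $LW_1(\alpha,\beta)$, by Kantorovich--Rubinstein duality.

For $p>1$, let $\pi_p$ be the optimal coupling of $\alpha$ and $\beta$ for the cost $|x-y|^p$. We use displacement convexity \cite{McCann}, in the form given in \cite[Section 9.4]{AGS}: as $\gamma_m$ is log-concave, $\nu\mapsto\int(d\nu/d\gamma_m)^rd\gamma_m$ is convex along $W_p$-geodesics for every $r>1$. Since $\alpha,\beta\leq\gamma_m$, letting $r\to\infty$ shows that the image of $\pi_p$ under $(x,y)\mapsto(1-t)x+ty$ is at most $\gamma_m$ for each $t\in[0,1]$. It is also carried by $B$. Hence
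\begin{align*}
\int g\,d(\alpha-\beta)&\leq\int_0^1\!\!\int|\nabla g((1-t)x+ty)|\,|x-y|\,d\pi_p\,dt\\
&\leq L\int|x-y|\,d\pi_p+\operatorname{diam}(B)\int_B(|\nabla g|-L)_+\,d\gamma_m.
\end{align*}
As $B$ is bounded, $\int|x-y|\,d\pi_p\to W_1(\alpha,\beta)$ when $p\downarrow1$.
\end{proof}

\begin{lem}\label{lem:ext}
Let $S\subset\R^m$, $L>0$, $Q:S\to\R^d$ and $\Delta:S\to[0,\infty)$ satisfy
$$|Q(w)-Q(w')|\leq L|w-w'|+\Delta(w)+\Delta(w')\qquad(w,w'\in S).$$
For $0<\delta\leq1$, there is a $(1+\delta)L$-Lipschitz map $G:\R^m\to\R^d$ with $|G-Q|\leq2\delta^{-1/2}\Delta$ on $S$.
\end{lem}

\begin{proof}
Let $a=\sqrt{2/\delta}/L$. Lift $w\in S$ to $\hat w=(w,a\Delta(w)1_{\{w\}})\in\R^m\oplus\ell^2(S)$. For $w\neq w'$,
$$|\hat w-\hat w'|^2=|w-w'|^2+a^2\Delta(w)^2+a^2\Delta(w')^2.$$
By Cauchy--Schwarz, $\hat w\mapsto Q(w)$ is Lipschitz with constant $(L^2+2/a^2)^{1/2}=L\sqrt{1+\delta}$. Let $\hat G$ be a Kirszbraun extension and put $G(w)=\hat G(w,0)$. On $S$ we have $|G-Q|\leq L\sqrt{1+\delta}\,a\Delta\leq2\delta^{-1/2}\Delta$.
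\end{proof}

The sampling error in Lemma~\ref{lem:sampling} is only of order $1/D$. The last lemma makes its effect exponentially small in $D$.

\begin{lem}\label{lem:heat}
Let $\rho\gamma_m$ be a probability measure with $|\rho-1|\leq\eta\leq\frac12$, and let $0<\tau<1$. There is a $\tau^{-3\eta}$-Lipschitz map $T:\R^m\to\R^m$ with $W_2(T_\#\gamma_m,\rho\gamma_m)\leq2\tau\sqrt m$.
\end{lem}

\begin{proof}
Let $P_sf(x)=\E f(e^{-s}x+\sqrt{1-e^{-2s}}Z)$, where $Z\sim\gamma_m$. We use the following criterion (\cite{KM}, \cite[Lemma 3.2]{Neeman}, \cite[Proposition 1]{FMS}). Suppose $f\gamma_m$ is a probability measure, $\log f$ is smooth and Lipschitz, and $\nabla^2\log P_sf\leq\theta_s\,\mathrm{Id}$ for all $s\geq0$. Then $f\gamma_m$ is an $\exp(\int_0^\infty\theta_sds)$-Lipschitz image of $\gamma_m$.

For a unit vector $v$, Gaussian integration by parts gives
$$\partial_v^2P_s\rho(x)=\frac{\E\bigl[(\langle v,Z\rangle^2-1)\,(\rho-1)(e^{-s}x+\sqrt{1-e^{-2s}}Z)\bigr]}{e^{2s}-1}\leq\frac{\sqrt2\,\eta}{e^{2s}-1}.$$
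As $P_s\rho\geq\frac12$, it follows that $\nabla^2\log P_s\rho\leq3\eta(e^{2s}-1)^{-1}\mathrm{Id}$. Define $t$ by $1-e^{-2t}=\tau^2$, so that $\int_t^\infty(e^{2s}-1)^{-1}ds=\log(1/\tau)$. The criterion, applied to $f=P_t\rho$, gives a $\tau^{-3\eta}$-Lipschitz map $T$ with $T_\#\gamma_m=(P_t\rho)\gamma_m$.

This measure is the law of $X'=e^{-t}X+\tau Z$, where $X\sim\rho\gamma_m$ is independent of $Z$. Finally, $\E|X-X'|^2\leq\tau^2(\E|X|^2+m)\leq4\tau^2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take parameters $0<\delta\leq\frac1{10}$, $s\geq1$ and $k\geq 1$, and put
$$L=s\sqrt k,\qquad\Lambda=MmL/\delta\geq20M,\qquad D=10\log\Lambda,\qquad\eta=\delta/D.$$
Assume that (i) or (ii) of Lemma~\ref{lem:sampling} holds, and that
\begin{equation}\label{eq:H}
\sqrt{km}\,\Bigl(\frac{2s}{1+s^2}\Bigr)^{m-2}\leq M^{-12}.
\end{equation}
Steps 1 to 4 prove that
\begin{equation}\label{eq:goal}
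W_2\bigl(\mu,\G_m(e^{2\delta}L)\bigr)\leq C\delta^{-1/2}\bigl(q_M(\mu)+1/M\bigr).
\end{equation}
Step 5 chooses the parameters.

\textbf{Step 1: reductions.} Both sides of \eqref{eq:goal} are $W_2$-continuous in $\mu$, so let $\mu=F_\#\gamma_N$ with $F$ a $1$-Lipschitz map. Choose a set $P$ of at most $M$ points with $\norm{\dist(F,P)}_2\leq q_M(\mu)+1/M$.

Project $F$ onto the affine span of $P$, which lets us assume $d\leq M$, and move the origin to the mean of $F$. Next project $F$ and $P$ onto the centered ball of radius $R=M^2$. Neither projection increases $\dist(F,P)$. Finally, mollify $F$ at scale $1/M$. By \eqref{eq:trunc}, these operations move $F$ by at most $C(q_M(\mu)+1/M)$ in $L^2$.

It thus suffices to approximate $F_\#\gamma_N$ when $F$ is smooth and $1$-Lipschitz, $|F|\leq R$, the distinct points $p_i$ of $P$ satisfy $|p_i|\leq R$, and
$$q:=\norm{\dist(F,P)}_2\leq q_M(\mu)+2/M.$$
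Let $Q(z)$ be the point of $P$ nearest to $F(z)$, with ties broken by index. Put $A_i=\{Q=p_i\}$.

\textbf{Step 2: choice of $\Phi$.} Let $\alpha_i=\gamma_N(A_i)$ and $\beta_i=\gamma_m(\Phi^{-1}A_i)$. Call $i$ \emph{bad} if $|\beta_i-\alpha_i|>\eta\alpha_i$, and set $\omega=\sum_{i\text{ bad}}(\alpha_i+\beta_i)$. Use Lemma~\ref{lem:sampling} when $\alpha_i\geq e^{-D}$, and $\E\beta_i=\alpha_i$ otherwise. This gives
$$\E\omega\leq(6+2M)e^{-D}\leq5M\Lambda^{-10}.$$
We also have $\E\int|F-Q|^2\circ\Phi\,d\gamma_m=q^2$. For $i\neq j$, Lemma~\ref{lem:grad} applies to
$$g_{ij}=\Bigl\langle F\circ\Phi,\frac{p_i-p_j}{|p_i-p_j|}\Bigr\rangle.$$
With positive probability, three nonnegative random variables are all at most four times their means. Using \eqref{eq:H}, we can therefore fix $\Phi$ so that
\begin{equation}\label{eq:three}
\omega\leq\Lambda^{-9},\qquad\norm{(F-Q)\circ\Phi}_{L^2(\gamma_m)}\leq2q,\qquad\sum_{i\neq j}\int(|\nabla g_{ij}|-L)_+d\gamma_m\leq\frac{16}{\sqrt m\,M^{10}}.
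\end{equation}
In particular $\omega\leq\eta$ and $\omega\leq M^{-6}$.

\textbf{Step 3: a Lipschitz map close to $Q\circ\Phi$.} Let $B\subset\R^m$ be the centered ball of radius $\sqrt m\,M^3$. Its complement has Gaussian measure at most $M^{-6}$. Each $g_{ij}$ is bounded and smooth off the origin, with gradient $O(1/|w|)$, so it belongs to $W^{1,1}(B)$. By Lemma~\ref{lem:lusin} and \eqref{eq:three}, there are $L$-Lipschitz functions $u_{ij}$ with $\sum_{i\neq j}\int_B|g_{ij}-u_{ij}|\,d\gamma_m\leq33M^{-7}$. Hence the set
$$S=\{w\in B\setminus\{0\}:\ |g_{ij}(w)-u_{ij}(w)|\leq1/M\text{ for all }i\neq j\}$$
has measure at least $1-34M^{-6}$.

Put $\Delta=|F-Q|\circ\Phi+1/M$. If $w,w'\in S$ satisfy $\Phi(w)\in A_i$ and $\Phi(w')\in A_j$ with $i\neq j$, then
$$|p_i-p_j|\leq u_{ij}(w)-u_{ij}(w')+\Delta(w)+\Delta(w')\leq L|w-w'|+\Delta(w)+\Delta(w').$$
So Lemma~\ref{lem:ext} applies to $Q\circ\Phi$ on $S$. Project the resulting map onto the ball of radius $R$, which does not increase the error. We obtain a $(1+\delta)L$-Lipschitz map $G$ with
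\begin{equation}\label{eq:G}
\norm{G-Q\circ\Phi}_{L^2(\gamma_m)}\leq2\delta^{-1/2}(2q+1/M)+2R\sqrt{34M^{-6}}\leq C\delta^{-1/2}(q+1/M).
\end{equation}

\textbf{Step 4: correction of the masses.} Let $\rho_0=\alpha_i/\beta_i$ on $\Phi^{-1}A_i$ whenever $i$ is not bad and $\beta_i>0$, and let $\rho_0=1$ elsewhere. Then $|\rho_0-1|\leq2\eta$ and $|\int\rho_0\,d\gamma_m-1|\leq\omega$. The probability density $\rho=\rho_0+1-\int\rho_0\,d\gamma_m$ therefore satisfies
$$|\rho-1|\leq3\eta\leq\tfrac12,\qquad\sum_i\Bigl|\int_{\Phi^{-1}A_i}\rho\,d\gamma_m-\alpha_i\Bigr|\leq2\omega.$$
Thus $(Q\circ\Phi)_\#(\rho\gamma_m)$ and $Q_\#\gamma_N$ are within total variation $\omega$, hence within $W_2$-distance $2R\sqrt\omega\leq2/M$.

Apply Lemma~\ref{lem:heat} with $3\eta$ in place of $\eta$ and $\tau=1/\Lambda$. The map $T$ has Lipschitz constant at most $\Lambda^{9\eta}\leq e^\delta$, so $G\circ T$ is $e^{2\delta}L$-Lipschitz. Now pass successively through $G_\#(\rho\gamma_m)$, $(Q\circ\Phi)_\#(\rho\gamma_m)$ and $Q_\#\gamma_N$:
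$$W_2\bigl((G\circ T)_\#\gamma_m,F_\#\gamma_N\bigr)\leq\frac{2(1+\delta)L\sqrt m}{\Lambda}+2\norm{G-Q\circ\Phi}_{L^2(\gamma_m)}+\frac2M+q.$$
The first term is at most $1/M$. With \eqref{eq:G}, this proves \eqref{eq:goal}.

\textbf{Step 5: choice of the parameters.} For (a), take
$$\delta=0.01,\qquad k=8\lfloor K/3\rfloor,\qquad s=1.02\sqrt{K/3}.$$
Then $K\leq k\leq8K/3$ and $e^{2\delta}L\leq e^{0.02}\cdot1.02\cdot\sqrt8\,K/3<K$. Moreover $2s/(1+s^2)\leq K^{-c}$ and $\log k\leq D\leq C\log(MKm)$. So condition (i) and \eqref{eq:H} both hold once $m\log K\geq C\log(MKm)$. This follows from the hypothesis of (a), with a larger constant.

For (b), take $k=1$ and $s=1+\delta$. Then $e^{2\delta}L\leq e^{3\delta}$ and $2s/(1+s^2)\leq e^{-\delta^2/3}$. Condition (ii) and \eqref{eq:H} both hold once $m\delta^2\geq C\log^6(Mm/\delta)$. Since $\log(Mm/\delta)\leq3\log(M/\delta)+\log(m\delta^2)$, this follows from $m\delta^2\geq C\log^6(M/\delta)$, with a larger constant. Replacing $\delta$ by $\delta/10$ gives (b).
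\end{proof}

\section{Limitations through Fisher information}

We now show that Corollary~\ref{cor} is optimal in all three parameters, and that it depends on the prior being Gaussian. Let $m(d,\eps,K)$ be the least $m\geq1$ such that every $\mu\in\G_\infty(1)$ on $\R^d$ is within $W_2$-distance $\eps$ of some member of $\G_m(K)$.

\begin{thm}\label{thm:sharp}
There are universal constants $c,C>0$ for which the following hold.
\begin{itemize}
\item[(a)] For all $d\geq2$, $K\geq3$ and $0<\eps\leq c\sqrt d$,
$$c\Bigl(1+\frac{d\log(\sqrt d/\eps)}{\log K}\Bigr)\leq m(d,\eps,K)\leq C\Bigl(1+\frac{d\log(\sqrt d/\eps)}{\log K}\Bigr).$$
\item[(b)] Let $\nu$ be the Laplace law $\frac12e^{-|x|}dx$ and let $0<\eps\leq c$. There are $J$ and a $1$-Lipschitz map $F:\R^J\to\R^2$ with the following property. If $K\geq1$ and $G:\R^m\to\R^2$ is a $K$-Lipschitz map with $W_2(G_\#\nu^{\otimes m},F_\#\nu^{\otimes J})\leq\eps$, then $m\geq\frac12\eps^{-c/K^2}$.
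\end{itemize}
\end{thm}

Even in the plane, no fixed latent dimension works for all accuracies. The condition $d\geq2$ is needed. For $d=1$, Gaussian isoperimetry shows that the monotone rearrangement of a $1$-Lipschitz function is $1$-Lipschitz, so one coordinate suffices.

The hard examples are products of planar stars. For $J\geq256$, let $v_j=(\cos\frac{2\pi j}J,\sin\frac{2\pi j}J)$, $1\leq j\leq J$, and let $\Sigma$ be the union of the rays $\R_+v_j$. The next lemma bounds the information that the choice of the rays can carry about the latent vector. Its upper bound is a form of Efroimovich's inequality \cite{Efro}.

\begin{lem}\label{lem:info}
Let $r>0$. Let $X=(X_1,\dots,X_n)$ with $X_i=|X_i|v_{U_i}$, where the $U_i$ are independent and uniform on $\{1,\dots,J\}$ and $\PP(|X_i|\geq3r)\geq\frac12$. Let $G:\R^m\to(\R^2)^n$ be locally Lipschitz, with local Lipschitz constant $\kappa\in L^4(\gamma_m)$. If $W_2(G_\#\gamma_m,\operatorname{law}X)\leq\sqrt n\,r/J^3$, then
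$$\frac n8\log J\leq\frac m2\log\Bigl(1+\frac{Cn\norm\kappa_4^2}{mr^2}\Bigr).$$
\end{lem}

\begin{proof}
Couple $Z\sim\gamma_m$ with $X$ so that $\E|G(Z)-X|^2\leq nr^2/J^6$. Let $h=r/J$ and $E_i=\{|G_i(Z)-X_i|\geq h\}$. Then $\sum_i\PP(E_i)\leq n/J^4$.

Write $\chi(t)=\min(1,t_+)$ and define, on $\R^2$,
$$\theta(x)=\frac\pi2\,\chi\Bigl(\frac{|x|}r-1\Bigr)\,\chi\Bigl(2-\frac{\dist(x,\Sigma)}h\Bigr).$$
This function is $\pi J/r$-Lipschitz. Its local Lipschitz constant is at most $\pi/(2r)$ where $\dist(x,\Sigma)<h$. Let $S_j$ be the sector of half-angle $\pi/J$ around $v_j$. Since $r\sin(\pi/J)\geq2h$, the function $\theta$ vanishes on the boundary of each $S_j$. So $\psi_0=\cos\theta$ and $\psi_j=1_{S_j}\sin\theta$ are Lipschitz, and $\sum_{j=0}^J\psi_j^2=1$.

Given $Z$, $X$ and $U$, draw $Y_1,\dots,Y_n$ independently, with $Y_i=j$ with probability $\psi_j(G_i(Z))^2$. We estimate the mutual information $\I(Z;Y)$ in two ways.

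\textbf{Lower bound.} If $|X_i|\geq3r$ and $E_i$ fails, then $G_i(Z)\in S_{U_i}$ and $\theta(G_i(Z))=\pi/2$, so $Y_i=U_i$. Thus $\sum_i\PP(Y_i=U_i)\geq n/4$. By data processing, independence of the $U_i$ and Fano's inequality,
$$\I(Z;Y)\geq\I(U;Y)\geq\sum_i\I(U_i;Y_i)\geq\frac n4\log J-n\log2\geq\frac n8\log J.$$

\textbf{Upper bound.} Let $\Psi_y=\prod_i\psi_{y_i}\circ G_i$, so that $\PP(Y=y\mid Z)=\Psi_y(Z)^2$. Differentiating $\sum_j(\psi_j\circ G_i)^2=1$ shows that the cross terms in $\sum_y|\nabla\Psi_y|^2$ vanish. This sum therefore equals $\sum_i|\nabla(\theta\circ G_i)|^2$ almost everywhere. By Cauchy--Schwarz,
$$\mathcal E:=\int\sum_y|\nabla\Psi_y|^2d\gamma_m\leq\frac{C\norm\kappa_4^2}{r^2}\sum_i\bigl(1+J^2\PP(E_i)^{1/2}\bigr)\leq\frac{Cn\norm\kappa_4^2}{r^2}.$$
The Fisher information of a Lebesgue density $p$ is $\mathcal F=4\int|\nabla\sqrt p|^2dx$. For the law of $Z$ given $Y$, its average over $Y$ equals
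$$\sum_y\int|2\nabla\Psi_y(z)-z\Psi_y(z)|^2d\gamma_m(z)=m+4\mathcal E,$$
because $\sum_y\Psi_y^2=1$. Stam's inequality \cite{Stam,DCT} states that a density on $\R^m$ with Fisher information $\mathcal F$ has differential entropy at least $\frac m2\log(2\pi em/\mathcal F)$. The entropy of $Z$ is $\frac m2\log(2\pi e)$. Jensen's inequality then gives $\I(Z;Y)\leq\frac m2\log(1+4\mathcal E/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound in (a) is Corollary~\ref{cor}, applied with $\eps/2$. For the lower bounds, define $F:\R^J\to\R^2$ by
$$F(z)=\tfrac12(z_{(1)}-z_{(2)})\,v_{\arg\max z},$$
where $z_{(1)}\geq z_{(2)}$ are the two largest coordinates of $z$. This map is continuous and piecewise linear, and its pieces have norm $1/\sqrt2$. So it is $1$-Lipschitz. If the coordinates of $z$ are i.i.d.\ with a positive density $p$, then $\arg\max z$ is uniform and, for $t\geq0$,
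\begin{equation}\label{eq:gap}
\PP(z_{(1)}-z_{(2)}>t)=J\int p(x+t)\,\PP(z_1\leq x)^{J-1}dx=\E\,\frac{p(z_{(1)}+t)}{p(z_{(1)})}.
\end{equation}

\textbf{Gaussian case.} Let $n=\lfloor d/2\rfloor$ and $J=\lfloor(\sqrt n/\eps)^{1/4}\rfloor$. For $c$ small, $J\geq256$ and $\log J\geq c\log(\sqrt d/\eps)$. Let $\mu=(F_\#\gamma_J)^{\otimes n}$, with a zero coordinate added if $d$ is odd. Then $\mu\in\G_{nJ}(1)$.

By Jensen's inequality and $\E z_{(1)}\leq\sqrt{2\log J}$, the quantity \eqref{eq:gap} is at least $\exp(-t\sqrt{2\log J}-t^2/2)$. Hence $\PP(|F|\geq3r)\geq\frac12$ for $r=1/(20\sqrt{\log J})$. As $r\geq1/J$, we also have $\eps\leq\sqrt n\,r/J^3$.

Suppose a member of $\G_m(K)$ is within $\eps$ of $\mu$. Apply Lemma~\ref{lem:info} to its first $2n$ coordinates. It shows that $u=(n\log J)/m$ satisfies
$$u\leq4\log(1+CK^2u)\leq4\log(CK^2)+4\log(1+u).$$
Therefore $u\leq C\log K$, that is, $m\geq cd\log(\sqrt d/\eps)/\log K$. Since also $m\geq1$, (a) follows.

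\textbf{Laplace case.} Take $n=1$ and $J=\lfloor\eps^{-1/4}\rfloor$. Now \eqref{eq:gap} is at least $e^{-t}$, so we can take $r=1/10$. The monotone map $H$ from $\gamma_1$ to $\nu$ satisfies
$$H'(x)=\frac{e^{-x^2/2}}{\int_{|x|}^\infty e^{-y^2/2}dy}\leq1+|x|.$$
Apply Lemma~\ref{lem:info} to $w\mapsto G(H(w_1),\dots,H(w_m))$. Here $\kappa(w)\leq K(1+\max_i|w_i|)$, so $\norm\kappa_4^2\leq CK^2\log(2m)$. Using $\log(1+x)\leq x$, we obtain $\log J\leq CK^2\log(2m)$, which gives (b).
\end{proof}

\section{Conclusion and future work}

The value of extra latent coordinates depends on the prior. With a Gaussian prior, order $d\log(\sqrt d/\eps)$ coordinates achieve, up to error $\eps$ and a factor $3$ in the Lipschitz constant, everything that any number of coordinates can, and this order is optimal for $d\geq2$. With a Laplace prior, a power of $1/\eps$ is needed already in the plane. With a prior that has no exponential moment, adding coordinates lets one approximate every law.

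Two questions remain. We do not know whether distortion $1+\delta$ is possible with $C(\delta)\log M$ coordinates, which would unite the two parts of Theorem~\ref{thm:main}. Our results also concern Lipschitz maps of arbitrary complexity. It would be useful to know whether a small network can be compressed into another small network, and whether this can be done efficiently.

\end{document}
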